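\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\vol}{vol}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Net-Free Proof of the Recovery Error Bound for Pre-Trained Low-Rank Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pre-trained low-rank tensor decomposition (PLTD) recovers a multi-dimensional image from a subset of its entries. Its main guarantee, due to Fu, Han, Huang, Zhao, and Meng, bounds the error on all entries by the error on the observed entries plus a complexity term. The existing proof builds an $\epsilon$-net of the model class and then invokes a uniform deviation theorem. We give a short proof that uses no net, covering number, or union bound. If the guarantee fails at one parameter vector, then Hoeffding's estimate fails on a whole shrunken copy of the parameter set. The volume of this copy is known exactly, so testing a single random parameter vector finishes the argument. We obtain the full theorem with a smaller explicit constant and half the failure probability. An optional change of one scalar inequality improves the fourth root in the bound to a square root.
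\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{C}{olor}, multispectral, and medical images are often observed only in part. Tensor decomposition methods fill in the missing entries by fitting a structured model to the observed ones. The basic theoretical question is whether a good fit on the observed entries implies a good fit on the entire image.

Fu et al.~\cite{fu} recently proposed pre-trained low-rank tensor decomposition (PLTD), in which a convolutional network acts on the sum of a fixed pre-trained tensor and a learnable low-rank tensor. Their Theorem~1 answers this question in terms of the number of learnable parameters. The difficulty is that the fitted parameters depend on the sample, so concentration for a fixed tensor does not apply to them. To handle this, they discretize each parameter block, track the discretization error through the network, and apply a uniform deviation theorem of Fan~\cite{fan}.

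In this paper, we show that the discretization can be omitted. The set of parameters is convex, and contracting it toward any of its points produces a subset of known volume on which the model is nearly constant. This is enough to pass from one parameter vector to all of them. The paper makes three contributions.
\begin{enumerate}
\item We prove the PLTD recovery error bound from one perturbation estimate and one application of Fubini's theorem. The only concentration result quoted is Hoeffding's inequality for a single sample mean.
\item We make all constants explicit and check that they are at least as good as those produced by the original proof.
\item As a by-product, we strengthen the bound from a fourth-root rate to a square-root rate.
\end{enumerate}

Section~\ref{sec2} describes earlier arguments and the ideas that we borrow. Section~\ref{sec3} fixes the setting. Section~\ref{sec4} explains the method and states the theorem. Section~\ref{sec5} discusses constants and the sharper rate, and Section~\ref{sec6} concludes. The whole proof of the theorem is in Appendix~\ref{appA}.

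\section{Related Work}\label{sec2}
\subsection{Covering-Based Methods}
Wang and Xu~\cite{wangxu} obtained a fourth-root bound for matrix completion. They applied Hoeffding's inequality to the squared residuals, took square roots, and made the estimate uniform with an $\epsilon$-net. The same scheme underlies the tensor bounds in~\cite{fan,fanetal,fu}. For convolutional networks, Long and Sedghi~\cite{long} bounded covering numbers through the Lipschitz constant of the parameterization, which they estimated by changing one layer at a time. We keep the pointwise step of~\cite{wangxu} and the one-block-at-a-time estimate of~\cite{long}.

The shortest earlier route to the PLTD bound that we know of is to combine these two papers. That route still has to choose a maximal separated set, show that it is a net, bound its size by packing disjoint balls~\cite{vershynin}, and take a union bound over it. These are the steps that we remove.

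\subsection{Averaging-Based Methods}
Replacing a union bound by an average over a prior distribution is the idea of PAC-Bayesian analysis, developed by McAllester~\cite{mcallester} and Catoni~\cite{catoni}. Contracting a convex set toward a distinguished point is the device by which Blum and Kalai~\cite{blum} simplified the analysis of universal portfolios. Hazan et al.~\cite{hazan} used it on general convex sets in online optimization.

Neither idea is ours. Our contribution is to combine them into a proof of the recovery bound. Since we average only an indicator function, the proof also needs none of the relative entropy or change-of-measure inequalities common in PAC-Bayesian arguments.

\section{Notation and Preliminaries}\label{sec3}
We write vectors, matrices, and tensors as $\mathbf{x}$, $\mathbf{X}$, and $\mathcal{X}$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_\infty$ is the largest absolute entry. The underlying tensor $\hat{\mathcal X}\in\mathbb R^{n_1\times n_2\times n_3}$ has $N=n_1n_2n_3$ entries. The observed set $\Omega$ is a uniformly random set of $m$ indices, where $1\le m\le N$, and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Bernoulli sampling reduces to this case by conditioning on $|\Omega|$.

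\begin{definition}[Convolution]
Let $\mathcal W\in\mathbb R^{k\times k\times c\times c'}$ and $\mathcal V\in\mathbb R^{n_1\times n_2\times c}$. The entry $(\mathcal W\circledast\mathcal V)(i,j,q)$ is the inner product of $\mathcal W(:,:,:,q)$ with the $k\times k\times c$ patch $\mathcal V_{ij}$ of the zero-padded tensor $\mathcal V$ at position $(i,j)$.
\end{definition}

\begin{definition}[PLTD Model~\cite{fu}]\label{def:model}
Fix $\mathcal S\in\mathbb R^{n_1\times n_2\times\hat n_3}$ and an activation $\sigma$ that is $\eta$-Lipschitz in the Frobenius norm, with $\eta>0$. A parameter vector is
\[
\mathbf w=(\mathbf A,\mathbf B,\mathbf c,\mathcal W_1,\ldots,\mathcal W_L),
\]
where $\mathbf A\in\mathbb R^{n_1\times r}$, $\mathbf B\in\mathbb R^{r\times n_2}$, $\mathbf c\in\mathbb R^{\hat n_3}$, and $\mathcal W_l\in\mathbb R^{k\times k\times c_{l-1}\times c_l}$, with $c_0=\hat n_3$ and $c_L=n_3$. Writing $\circ$ for the outer product, set
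\begin{align*}
\mathcal Z_0&=(\mathbf A\mathbf B)\circ\mathbf c+\mathcal S,\\
\mathcal Z_l&=\sigma(\mathcal W_l\circledast\mathcal Z_{l-1}),\qquad 1\le l<L,\\
\mathcal X(\mathbf w)&=\mathcal W_L\circledast\mathcal Z_{L-1}.
\end{align*}
Given positive $\alpha_A,\alpha_B,\alpha_c,\beta_1,\ldots,\beta_L$, let $K$ be the set of $\mathbf w$ with
\begin{gather*}
\|\mathbf A\|_F\le\alpha_A,\quad \|\mathbf B\|_F\le\alpha_B,\quad \|\mathbf c\|_2\le\alpha_c,\\
\|\mathcal W_l\|_F\le\beta_l/k,\qquad 1\le l\le L.
\end{gather*}
The model class is $\mathfrak L_{pre}=\{\mathcal X(\mathbf w):\mathbf w\in K\}$.
\end{definition}

The set $K$ is a product of $L+3$ Euclidean balls. It is therefore a convex body of dimension
\[
\mathcal C=r(n_1+n_2)+\hat n_3+H_g,\qquad H_g=\sum_{l=1}^L k^2c_{l-1}c_l .
\]

\begin{lemma}[{Hoeffding~\cite[Thm.~2 and Sec.~6]{hoeffding}}]\label{lem:hoeffding}
For fixed $y_1,\ldots,y_N\in[0,D]$ and $x\ge0$,
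\[
\PP\Big(\frac1N\sum_{i=1}^Ny_i-\frac1m\sum_{i\in\Omega}y_i\ge x\Big)\le e^{-2mx^2/D^2}.
\]
\end{lemma}

\section{Proposed Method}\label{sec4}
We first describe the geometric fact that replaces the net, and then state the bound.

\subsection{Shrinking the Parameter Set}
For $\mathbf w\in K$ and $0<t\le1$, let $K_{\mathbf w,t}=(1-t)\mathbf w+tK$. By convexity and the scaling of Lebesgue measure,
\begin{equation}\label{eq:vol}
K_{\mathbf w,t}\subseteq K,\qquad \vol(K_{\mathbf w,t})=t^{\mathcal C}\vol(K).
\end{equation}
Thus a uniformly random point of $K$ falls in $K_{\mathbf w,t}$ with probability exactly $t^{\mathcal C}$, wherever $\mathbf w$ lies and however it was chosen from the data. The random point is independent of the data, so Lemma~\ref{lem:hoeffding} applies to it. The factor $t^{\mathcal C}$ is the whole price of uniformity.

\subsection{Theoretical Error Bound}
Given positive numbers $M_0,\ldots,M_{L-1}$, define
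\begin{gather*}
\lambda_0=\alpha_A\alpha_B\alpha_c\,\eta^{L-1}\beta_1\cdots\beta_L,\\
\lambda_l=M_{l-1}\,\eta^{L-l}\beta_l\cdots\beta_L,\qquad 1\le l\le L,
\end{gather*}
and
\begin{equation}\label{eq:C0}
C_0=6\lambda_0+2(\lambda_1+\cdots+\lambda_L).
\end{equation}

\begin{theorem}[Recovery Error Bound]\label{thm}
Suppose that $\|\hat{\mathcal X}\|_\infty\le\delta$, where $\delta>0$, and that every $\mathbf w\in K$ satisfies $\|\mathcal X(\mathbf w)\|_\infty\le\delta$ and $\|\mathcal Z_l\|_F\le M_l$ for $0\le l<L$. Let $0<\epsilon\le C_0$. With probability at least $1-N^{-1}$, every $\mathcal X\in\mathfrak L_{pre}$ satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
\frac{\|\hat{\mathcal X}-\mathcal X\|_F}{\sqrt N}
&\le\frac{\|\mathcal P_\Omega(\hat{\mathcal X}-\mathcal X)\|_F}{\sqrt m}+\frac{2\epsilon}{\sqrt m}\\
&\quad+\left(\frac{8\delta^4\big(\mathcal C\log\frac{C_0}{\epsilon}+\log N\big)}{m}\right)^{1/4}.
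\end{aligned}
\end{equation}
\end{theorem}

This is \cite[Thm.~1]{fu}, with $\epsilon_0=C_0$ given by \eqref{eq:C0} and with failure probability $N^{-1}$ in place of $2N^{-1}$. Since the bound holds on the whole class at once, it applies to the recovered tensor however that tensor is computed. Appendix~\ref{appA} gives the proof, which uses nothing from the next section.

\section{Discussion}\label{sec5}
\subsection{Comparison of the Constants}
The statement in~\cite{fu} asks only for a sufficiently large $C_0$. Read literally, it allows $\epsilon_0=1$ and $C_0=e^{2N}$, for which the last term of \eqref{eq:main} is at least $2\delta$ and there is nothing to prove. The meaningful benchmark is therefore the constant that the original proof delivers.

In our notation, that proof requires $\epsilon\le\min\{6\lambda_0,2L\lambda_1,\ldots,2L\lambda_L\}$ and bounds the covering number by
\begin{equation}\label{eq:old}
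\Big(\frac{18\lambda_0}{\epsilon}\Big)^{r(n_1+n_2)+\hat n_3}
\prod_{l=1}^L\Big(\frac{6L\lambda_l}{\epsilon}\Big)^{k^2c_{l-1}c_l}.
\end{equation}
Our range of $\epsilon$ is larger, and \eqref{eq:C0} is at most two thirds of the largest numerator in \eqref{eq:old}.

The argument also improves on the unsimplified product. For $\epsilon$ in the original range, contract the blocks $\mathbf A,\mathbf B,\mathbf c$ by $t_0=\epsilon/(12\lambda_0)$ and the block $\mathcal W_l$ by $t_l=\epsilon/(4L\lambda_l)$. The proof of Lemma~\ref{lem:move} shows that the output moves by at most $6t_0\lambda_0+2\sum_{l\ge1}t_l\lambda_l=\epsilon$. The reciprocal of the volume fraction, which takes the place of $(C_0/\epsilon)^{\mathcal C}$, is then $(2/3)^{\mathcal C}$ times \eqref{eq:old}.

\subsection{Scope of the Assumptions}
As in the appendix of~\cite{fu}, the bounds $M_l$ and $\delta$ are assumed for all admissible parameters. One could instead read them as constraints that select a possibly nonconvex subset of $K$. The theorem holds under this reading too. Project each $\mathcal Z_l$ onto the Frobenius ball of radius $M_l$ before passing it on, and clip the output entries to $[-\delta,\delta]$. These maps are $1$-Lipschitz, so Appendix~\ref{appA} applies unchanged to the modified model on all of $K$. On the selected subset, the two models agree.

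Both Theorem~\ref{thm} and the original theorem treat $\mathcal S$ as fixed before $\Omega$ is drawn. Neither covers a tensor $\mathcal S$ computed from the same observations, as it is in the algorithm of~\cite{fu}.

\subsection{A Sharper Rate}
The fourth root in \eqref{eq:main} comes from applying Hoeffding's inequality to squared residuals. A direct estimate for the root mean square gives more.

\begin{theorem}[Square-Root Bound]\label{thm:sharp}
Let $\tau=(\mathcal C\log(C_0/\epsilon)+\log N)/m$. Theorem~\ref{thm} remains true when the last term of \eqref{eq:main} is replaced by $2\delta\sqrt{1-e^{-\tau}}$. Moreover,
\[
2\delta\sqrt{1-e^{-\tau}}\le\min\big\{2\delta\sqrt\tau,\ (8\delta^4\tau)^{1/4}\big\}.
\]
\end{theorem}

Rates of this order are familiar from relative error bounds, such as those in~\cite{long}. Here the observed error keeps the coefficient one. The proof, in Appendix~\ref{appB}, does not use Lemma~\ref{lem:hoeffding}.

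\section{Conclusion}\label{sec6}
The PLTD recovery error bound follows by testing one random parameter vector and using the volume of a shrunken copy of the parameter set. The architecture enters only through the dimension $\mathcal C$ and the perturbation constant $C_0$. The same proof therefore applies to any bounded tensor model that depends in a Lipschitz way on parameters in a convex body, including the CP and Tucker variants of PLTD.

\begin{thebibliography}{99}
\bibitem{fu} B.-Z. Fu, Z.-L. Han, T.-Z. Huang, X.-L. Zhao, and D. Meng, ``Pre-trained low-rank tensor decomposition for multi-dimensional image recovery,'' arXiv:2609.12843, 2026.
\bibitem{fan} J. Fan, ``Multi-mode deep matrix and tensor factorization,'' in \emph{Proc. ICLR}, 2022.
\bibitem{wangxu} Y.-X. Wang and H. Xu, ``Stability of matrix factorization for collaborative filtering,'' in \emph{Proc. ICML}, 2012, arXiv:1206.4640.
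\bibitem{fanetal} J. Fan \emph{et al.}, ``Euclidean-norm-induced Schatten-$p$ quasi-norm regularization for low-rank tensor completion and tensor robust principal component analysis,'' arXiv:2012.03436.
\bibitem{long} P. M. Long and H. Sedghi, ``Generalization bounds for deep convolutional neural networks,'' in \emph{Proc. ICLR}, 2020, arXiv:1905.12600.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{mcallester} D. A. McAllester, ``Some PAC-Bayesian theorems,'' \emph{Mach. Learn.}, vol.~37, pp.~355--363, 1999.
\bibitem{catoni} O. Catoni, \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007, arXiv:0712.0248.
\bibitem{blum} A. Blum and A. Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Mach. Learn.}, vol.~35, pp.~193--205, 1999.
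\bibitem{hazan} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, pp.~169--192, 2007.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{okamoto} M. Okamoto, ``Some inequalities relating to the partial sum of binomial probabilities,'' \emph{Ann. Inst. Statist. Math.}, vol.~10, pp.~29--35, 1959.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm}}\label{appA}
We first check that the model is nearly constant on each shrunken copy of $K$.

\begin{lemma}\label{lem:move}
Under the assumptions of Theorem~\ref{thm}, every $\mathbf u\in K_{\mathbf w,t}$ satisfies $\|\mathcal X(\mathbf u)-\mathcal X(\mathbf w)\|_F\le C_0t$.
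\end{lemma}

\begin{proof}
Each entry of a tensor $\mathcal V$ lies in at most $k^2$ patches, so the Cauchy--Schwarz inequality gives
\[
\|\mathcal W\circledast\mathcal V\|_F^2\le\|\mathcal W\|_F^2\sum_{i,j}\|\mathcal V_{ij}\|_F^2\le k^2\|\mathcal W\|_F^2\|\mathcal V\|_F^2 .
\]
In particular, the $l$th convolution is $\beta_l$-Lipschitz.

Pass from $\mathbf w$ to $\mathbf u$ one block at a time. All intermediate points lie in $K$, and each block moves by at most $2t$ times the radius of its ball. The tensor $(\mathbf A\mathbf B)\circ\mathbf c$ is linear in each factor and has norm at most $\|\mathbf A\|_F\|\mathbf B\|_F\|\mathbf c\|_2$. Hence moving one of these three factors changes $\mathcal Z_0$ by at most $2t\alpha_A\alpha_B\alpha_c$, and the output by at most $2t\lambda_0$. Moving $\mathcal W_l$ leaves $\mathcal Z_{l-1}$ fixed and changes $\mathcal W_l\circledast\mathcal Z_{l-1}$ by at most $2t\beta_lM_{l-1}$. After the remaining $L-l$ activations and convolutions, the change is at most $2t\lambda_l$. These bounds sum to $C_0t$.
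\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put
\[
t=\frac{\epsilon}{C_0},\qquad p=\frac{t^{\mathcal C}}{N},\qquad s=\Big(\frac{8\delta^4\log(1/p)}{m}\Big)^{1/4},
\]
so that $s$ is the last term of \eqref{eq:main}. Define the gap
\[
\Delta(\mathbf w,\Omega)=\frac{\|\hat{\mathcal X}-\mathcal X(\mathbf w)\|_F}{\sqrt N}-\frac{\|\mathcal P_\Omega(\hat{\mathcal X}-\mathcal X(\mathbf w))\|_F}{\sqrt m}.
\]

Fix $\mathbf u\in K$. The squared entries of $\hat{\mathcal X}-\mathcal X(\mathbf u)$ lie in $[0,4\delta^2]$. If $\Delta(\mathbf u,\Omega)>s$, then their overall mean exceeds their mean on $\Omega$ by more than $s^2$, because $a^2-b^2\ge(a-b)^2$ for $a\ge b\ge0$. By Lemma~\ref{lem:hoeffding},
\begin{equation}\label{eq:point}
\PP_\Omega\big(\Delta(\mathbf u,\Omega)>s\big)\le e^{-ms^4/(8\delta^4)}=p .
\end{equation}

Call $\Omega$ \emph{bad} if \eqref{eq:main} fails, that is, if $\Delta(\mathbf w,\Omega)>s+2\epsilon/\sqrt m$ for some $\mathbf w\in K$. By Lemma~\ref{lem:move} and $m\le N$, replacing $\mathbf w$ by any $\mathbf u\in K_{\mathbf w,t}$ changes each of the two terms of $\Delta$ by at most $\epsilon/\sqrt m$. So for bad $\Omega$ we have $\Delta(\mathbf u,\Omega)>s$ throughout $K_{\mathbf w,t}$, which by \eqref{eq:vol} fills a fraction $t^{\mathcal C}$ of $K$.

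Now draw $\mathbf u$ uniformly from $K$, independently of $\Omega$. The gap is continuous in $\mathbf u$ and $\Omega$ takes finitely many values, so Fubini's theorem applies. Conditioning on $\Omega$ for the lower bound and on $\mathbf u$ for the upper bound gives
\[
t^{\mathcal C}\,\PP(\Omega\text{ is bad})\le\PP_{\mathbf u,\Omega}\big(\Delta(\mathbf u,\Omega)>s\big)\le p=\frac{t^{\mathcal C}}{N}.
\]
Hence $\Omega$ is bad with probability at most $1/N$.
\end{proof}

\begin{remark}\label{rem}
The value of $s$ was used only in \eqref{eq:point}. Any $s$ for which the probability there is at most $p$ for every $\mathbf u\in K$ may serve as the last term of \eqref{eq:main}.
\end{remark}

\section{Proof of Theorem~\ref{thm:sharp}}\label{appB}
The next lemma is a variant of Okamoto's square-root inequality for the binomial distribution~\cite{okamoto}, proved by the usual exponential moment method. We use Maclaurin's inequality~\cite[Thm.~52]{hlp}, which states that $\mathbb E\prod_{i\in\Omega}x_i\le(N^{-1}\sum_{i=1}^Nx_i)^m$ for positive $x_1,\ldots,x_N$.

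\begin{lemma}\label{lem:root}
Let $y_1,\ldots,y_N\in[0,1]$ have mean $a^2$, where $a\ge0$, and let $\bar y_\Omega$ be their mean on $\Omega$. For $0\le h\le1$,
\[
\PP\big(a-\sqrt{\bar y_\Omega}>h\big)\le(1-h^2)^m .
\]
\end{lemma}

\begin{proof}
Let $b=a-h$. The event is empty unless $b>0$, in which case put $z=b/a\in(0,1]$. On the event, $\bar y_\Omega<b^2$, and so $\prod_{i\in\Omega}z^{y_i-b^2}\ge1$. By the inequalities of Markov and Maclaurin, its probability is at most $Q^m$, where $Q=(1/z)^{b^2}N^{-1}\sum_iz^{y_i}$. Apply $x^y\le1-y+xy$, valid for $x>0$ and $0\le y\le1$, to both factors:
\begin{align*}
Q&\le(1-b^2+ab)(1-a^2+ab)\\
&=(1+bh)(1-ah)=1-h^2-abh^2\le1-h^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Apply Lemma~\ref{lem:root} to the squared entries of $(\hat{\mathcal X}-\mathcal X(\mathbf u))/(2\delta)$, with $h=\sqrt{1-e^{-\tau}}$. This gives
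\[
\PP_\Omega\big(\Delta(\mathbf u,\Omega)>2\delta h\big)\le e^{-m\tau}=p,
\]
and Remark~\ref{rem} yields the first claim. For the second, $h^2\le\tau$, and the Cauchy--Schwarz inequality gives
\[
h^4=\Big(\int_0^\tau e^{-x}\,dx\Big)^2\le\tau\int_0^\infty e^{-2x}\,dx=\frac\tau2 .\qedhere
\]
\end{proof}

\end{document}
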